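\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\beta}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\sm}{\setminus}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Critical window size for multiresolution restoration of images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zalesky's multiresolution minimum cut algorithm solves a small window of an
image under the two extreme frontier conditions and fixes the pixels on
which the solutions agree. Fixed pixels help to fix further ones. We ask how
small the windows can be if this test is repeated indefinitely with one
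window size $k\times k$, and answer the question for the planar Ising model
with large coupling $\be$. For Gaussian noise and mean terminal capacity
$\mu$ there are three thresholds, asymptotic to $\be/\mu$, $2\be/\mu$ and
$4\be/\mu$. As $k$ increases through them, a typical pixel is fixed never,
after $\exp\exp\Theta(\be)$ passes, after $\exp\Theta(\be^2)$ passes, and at
the first pass. The constants in both exponents are found. The critical size
$\be/\mu$ does not depend on the variance of the noise, although without
noise it is four times larger. The corresponding result is proved for a
class of noise laws that includes Bernoulli noise.
\end{abstract}

\section{Introduction}

We determine how large the subnetworks of the multiresolution network flow
minimum cut algorithm (MNFC) must be when their size is not allowed to grow,
and how many times they must be solved. The setting is Bayesian restoration
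of binary images. The results can also be read as statements about
metastable states of the random field Ising model.

Greig, Porteous and Seheult \cite{GPS} showed that the maximum a posteriori
(MAP) estimate of a binary image is a minimum cut. Zalesky \cite{Z} proposed
to find it piece by piece. A window is solved twice, with all unknown pixels
outside it equal to $0$ and then to $1$. Where the two solutions agree, they
give the global solution. These pixels are frozen, the rest are partitioned
again, and whatever finally remains is passed to a global algorithm. Related
reductions are used in distributed maximum flow computations \cite{SH}.

The known estimates concern a single application of the test. Sufficient
conditions for its success at weak coupling are given in \cite{Z}. For
Gaussian noise and fixed coupling, the probability that it misses the centre
of the window is exponentially small in the window size, by Ding and Xia
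\cite{DX} and Aizenman, Harel and Peled \cite{AHP}. These results do not say
what is gained by repetition.

Keep the windows of size $k\times k$, and let $\tau$ be the number of passes
after which a given pixel is frozen. Suppose that the true image is constant
and the signed terminal capacities are Gaussian with mean $\mu>0$ and
variance $\sigma^2>0$. We prove that, as $\be\to\infty$ and
$\mu k/\be\to u$, with probability tending to one
\[
\begin{array}{ll}
\tau=1 & \text{if } u>4,\\[2pt]
\log\tau\sim(4\be-\mu k)^2/(4\sigma^2) & \text{if } 2<u<4,\\[2pt]
\log\log\tau\sim(2\be-\mu k)^2/(2\sigma^2k)\qquad & \text{if } 1<u<2,\\[2pt]
\tau=\infty & \text{if } 0<u<1.
\end{array}
\]
So repetition reduces the necessary side of the window by a factor of
exactly four, at an enormous cost in time. The last threshold is set by two
rare events in a single row of pixels. One starts a new layer of frozen
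pixels and the other stops it.

For $k=1$ the process is the zero-temperature hysteresis dynamics of Sethna
et al.\ \cite{Se}. In the physics literature, the starting and blocking of
layers in that model was studied by Drossel and Dahmen \cite{DD}, its
relation to bootstrap percolation and to doubly exponential scales by
Sabhapandit, Dhar and Shukla \cite{SDS}, and two-spin moves in \cite{VRT}.
The nearest rigorous works concern bootstrap percolation \cite{AL}, its
polluted version \cite{GM}, and nucleation and growth \cite{DS}. We borrow
the rectangle argument of Aizenman and Lebowitz \cite{AL} and the
construction of Lipschitz percolation \cite{Lip}. The main new difficulty is
that, near the last threshold, a growing region meets exponentially many
blocking segments, and one must show that it passes over them.

The algorithm and its limit are described in Section~\ref{s:alg}.

The noise models and the main theorem are given in Section~\ref{s:noise}.

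Sections~\ref{s:low} and~\ref{s:up} contain the proofs of the lower and
upper estimates. Applications are discussed in Section~\ref{s:appl}.

\section{Multiresolution algorithm with bounded windows}\label{s:alg}

\subsection{Preliminaries and notation}

Pixels are points of $\Z^2$, and distances are taken in the maximum norm. A
binary image is identified with the set $X$ of its ones. Horizontal and
vertical neighbours are joined by two opposite arcs of capacity $\be$. Let
$h_i$ be the capacity from the source to $i$ minus the capacity from $i$ to
the sink; in the notation of \cite{Z}, $h_i=\lambda_i(2y_i-1)$. Up to a
constant, the capacity of a cut is the energy
\[
U(X)=\be|\partial X|-h(X),\qquad h(X)=\sum_{i\in X}h_i,
\]
where $\partial X$ is the set of lattice edges leaving $X$. We use only its
changes under finite modifications. Adding a finite set $D$, disjoint from
$X$, changes it by
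\begin{equation}\label{e:delta}
\Delta(D|X)=\be\bigl(|\partial D|-2e(D,X)\bigr)-h(D),
\end{equation}
where $e(D,X)$ counts the edges between $D$ and $X$. This quantity is
nonincreasing in $X$. Passing to complements of images replaces $h$ by $-h$.

A \emph{window} is a $k\times k$ square of pixels, and a set is \emph{small}
if it lies in a window. A \emph{segment} consists of between $1$ and $k$
consecutive pixels of a row or column. The \emph{runs} of a small set $D$
are its maximal horizontal segments and its maximal vertical segments. For a
run $J$, let $e_J\in\{0,1,2\}$ count the pixels of $X$ among the two that
prolong $J$. Then
\begin{equation}\label{e:runs}
\Delta(D|X)=2\be\sum_J(1-e_J)-h(D),
\end{equation}
with the sum over the runs of both directions. We also use the inequality
$|\partial D|\ge4|D|^{1/2}$, and the fact that a window has at most
$(4k^2)^P$ subsets with $|\partial D|=P$.

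An image $X$ is \emph{stable in} $\Lambda$ if $\Delta(D|X)\ge0$ for all small
$D\subset\Lambda\sm X$, and \emph{stable} if this holds for $\Lambda=\Z^2$.
It is \emph{window-optimal} if no change inside one window lowers the energy.

\subsection{Properties of stable images}

Since $U$ is submodular, $\Delta(\cdot|W)$ has a least minimizer among the
subsets of $E\sm W$, for every window $E$ (cf.\ \cite[Corollary~3]{Z}).
Denote it by $D_E(W)$. By definition, $W\cup D_E(W)$ is stable in $E$.

\begin{prop}\label{p:comp}
If $W\subset X$ and $X$ is stable in $E$, then $D_E(W)\subset X$.
\end{prop}

\begin{proof}
For $D=D_E(W)$ we have
\[
\Delta(D|W)-\Delta(D\cap X|W)=\Delta\bigl(D\sm X\,\big|\,W\cup(D\cap X)\bigr)
\ge\Delta(D\sm X|X)\ge0.
\]
Thus $D\cap X$ is also a minimizer, and so it equals $D$.
\end{proof}

\subsection{The algorithm}

The algorithm keeps the sets $W_t$ and $B_t$ of pixels identified as $1$ and
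as $0$ after $t$ passes.

\medskip\noindent
{\bf Step 1} (Initialization). Put $t=0$ and $W_0=B_0=\emptyset$.

\medskip\noindent
{\bf Step 2} (Local solutions). In every window, minimize $U$ over its
unidentified pixels twice. First set the unidentified pixels outside it to
$0$ and take the least solution. Then set them to $1$ and take the greatest
solution.

\medskip\noindent
{\bf Step 3} (Identification). Add to $W_t$ the ones of all the first
solutions, and to $B_t$ the zeros of all the second solutions. Increase $t$
and return to Step~2.

\medskip
Put $W_\infty=\bigcup W_t$ and $B_\infty=\bigcup B_t$. The next statement is
a version of Topkis's monotone iteration \cite{To}.

\begin{prop}\label{p:alg}
(i) The sets $W_t$ and $B_t$ are disjoint,
$W_{t+1}=W_t\cup\bigcup_ED_E(W_t)$, and $B_t$ obeys the same recursion with
$-h$ in place of $h$.

(ii) The set $W_t$ is nondecreasing in $h$ and in $k$.

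(iii) The least and the greatest window-optimal images are $W_\infty$ and
$\Z^2\sm B_\infty$.
\end{prop}

\begin{proof}
(i) Take a window-optimal image $X$, for instance a limit point of minimizers
on growing squares. It is stable, and its complement is stable for $-h$. If
$W_t\subset X\subset\Z^2\sm B_t$, then $D_E(W_t)\subset X$ by
Proposition~\ref{p:comp}. So holding $B_t$ at zero does not affect the first
solution. The second solution is symmetric, and the inclusions pass to $t+1$.

(ii) Let primes refer to $h'\ge h$ and $k'\ge k$, and suppose
$W_t\subset W_t'$. If $E\subset E'$, then $W'_t\cup D'_{E'}(W'_t)$ is stable
in $E$ for $h$, so it contains $D_E(W_t)$.

(iii) By the proof of (i), every window-optimal image contains $X=W_\infty$.
The set $X$ is stable, because $W_t$ is eventually constant near each window.
Now choose $D\subset X\cap E$ whose removal gives the least energy, and
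suppose $D\ne\emptyset$. Take the first $t$ for which some
$A=D_F(W_t)$ meets $D$. Since $A$ is a least minimizer,
\[
\Delta(A\cap D\,|\,X\sm D)\le\Delta\bigl(A\cap D\,\big|\,W_t\cup(A\sm D)\bigr)<0,
\]
contrary to the choice of $D$. So neither additions nor removals lower the
energy. By $U(Y)+U(X)\ge U(X\cup Y)+U(X\cap Y)$, no change inside $E$ does.
The claim for $B_\infty$ is symmetric.
\end{proof}

Thus a pixel stays unidentified exactly when two window-optimal images differ
at it. No method that relies only on optimality in these windows identifies
more.

\begin{rem}
A pass treats the $k^2$ shifts of the partition into windows concurrently. If
they are treated in turn, Proposition~\ref{p:comp} shows that a round does at
least as much as one pass and at most as much as $k^2$ passes. This does not
affect parts (ii)--(iv) of the theorem below.
\end{rem}

\section{Models of noise and the number of passes}\label{s:noise}

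\subsection{The main theorem}

Until Section~\ref{s:appl} the true image is identically $1$, so the $h_i$
are independent copies of one variable $h_0$. Let
$I(a)=\sup_\theta(\theta a-\log\EE e^{\theta h_0})$, and assume:

\medskip\noindent
(N)\hfill\parbox{0.92\textwidth}{All exponential moments of $h_0$ are finite,
$\mu=\EE h_0>0$, $\PP(h_0<0)>0$, and $I(a)/a^2$ is nondecreasing on
$[\mu,\infty)$.}

\medskip
For \emph{Gaussian noise}, $I(a)=(a-\mu)^2/2\sigma^2$, and (N) holds. For
\emph{Bernoulli noise} with error rate $0<p<1/2$, we have $h_0=-\lambda$ with
probability $p$ and $h_0=\lambda$ otherwise. Here
$I''(a)=1/(\lambda^2-a^2)$ increases on $[\mu,\lambda)$. Hence so does
$I(a)/(a-\mu)^2$, and (N) holds again.

Let $b\in(\mu,\infty]$ be the essential supremum of $h_0$, and put
\[
a_*=\sup\{a\ge\mu:\ I(a)<I(0)\},\qquad
\ka_*=\max\Bigl(\frac2{a_*},\frac4b\Bigr).
\]
Then $\mu<a_*\le b$ and $\ka_*<4/\mu$.

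Let $\tau$ be the first $t$ for which $W_t\cup B_t$ contains the origin. Let
$\nu$ be the least $N$ for which the origin is eventually identified when
only the windows inside $[-N,N]^2$ are used. Both may be infinite. One pass
carries information over distance at most $k$, so
\begin{equation}\label{e:nu}
\nu\le k\tau.
\end{equation}
All limits are taken as $\be\to\infty$ and $k/\be\to\ka\in(0,\infty)$, with
the law of $h_0$ fixed. We write w.h.p.\ for ``with probability tending to
one''.

\begin{thm}\label{t:main}
Assume {\rm(N)}.

(i) If $\ka>4/\mu$, then $\tau=1$ w.h.p.

(ii) If $\max(\ka_*,2/\mu)<\ka<4/\mu$, then
$k^{-2}\log\tau\to\frac12I(4/\ka)$ in probability.

(iii) If $\ka_*<\ka<2/\mu$, then $k^{-1}\log\log\tau\to I(2/\ka)$ in
probability.

(iv) If $\ka<\ka_*$, then $\tau=\infty$ w.h.p.

\noindent
Parts (ii) and (iii) also hold for $\nu$. In all cases the origin is w.h.p.\
outside $B_\infty$.
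\end{thm}

By monotonicity in $k$, it follows that $\tau<\infty$ w.h.p.\ for every
$\ka>\ka_*$.

\subsection{Three kinds of segments}

We use Cram\'er's theorem \cite{DZ} in the following form. For $|D|=n$, the
probability of $h(D)\ge an$ (if $a\ge\mu$), or of $h(D)\le an$ (if
$a\le\mu$), is at most $e^{-nI(a)}$. For $0\le a<b$ it equals
$e^{-n(I(a)+o(1))}$. The function $I$ is convex and lower semicontinuous. It
is continuous and strictly increasing on $[\mu,b)$.

A segment $J$ is a \emph{nucleus} if $h(J)>2\be$. It is a \emph{trap} if
$h(J)\le-2\be$, or if $|J|=k$ and $h(J)\le0$. A horizontal segment of length
$k$ is a \emph{right stop} if all its partial sums, taken from left to right,
are nonpositive. A \emph{left stop} is the mirror image.

\begin{prop}\label{p:seg}
Let $\ka<2/\mu$, let $\be$ be large, and fix a pixel and a direction.

(i) A nucleus begins there with probability at most $p_+=ke^{-kI(2\be/k)}$.

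(ii) A trap begins there with probability at most $p_-=(k+1)e^{-kI(0)}$.

(iii) A horizontal segment $J$ of length $k$ is a stop of a given kind with
probability at least $\PP(h(J)\le0)/k$. This holds for every $\ka$ and every
law of $h_0$.
\end{prop}

\begin{proof}
(i) The function $I(a)/a$ is nondecreasing for $a\ge\mu$, so
$jI(2\be/j)\ge kI(2\be/k)$ for every length $j\le k$.

(ii) Take $\theta>0$ with $\EE e^{-\theta h_0}=e^{-I(0)}$. Jensen's
inequality gives $\theta\mu\ge I(0)$. Hence, for every segment and every
$\ka$,
\begin{equation}\label{e:neg}
\PP(h(J)\le-2\be)\le e^{-2\theta\be}\le e^{-2\be I(0)/\mu}.
\end{equation}
It remains to use $k\le2\be/\mu$ and Cram\'er's bound.

(iii) If $h(J)\le0$, shift the terms cyclically so that they start just after
a maximum of the partial sums. All new partial sums are nonpositive.
\end{proof}

\section{Lower estimates}\label{s:low}

By Proposition~\ref{p:comp}, a stable image contains $W_\infty$. Likewise, an
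image stable in $\Lambda$ contains all ones identified by the windows inside
$\Lambda$. So it suffices to construct stable images that miss the origin.

\subsection{A band that is never identified}

The idea is to lead an infinite band of zeros around all nuclei. The band
moves one row at a time, and its rows begin and end at stops.

For an integer $M\ge k$, divide the rows into \emph{cells}
$(m,w)=[mM,(m+1)M)\times\{w\}$. A cell is \emph{good} if it contains stops of
both kinds and no horizontal nucleus has its left end in it. Let $\delta$ be
the probability that a cell is bad.

\begin{prop}\label{p:band}
For any law of $h_0$, if $M$ can be chosen so that $k^4\delta\to0$, then the
origin is w.h.p.\ outside $W_\infty$.
\end{prop}

\begin{proof}
Put $K=k+1$. A \emph{chain} is a sequence of distinct bad cells
$(m_1,w_1),\dots,(m_n,w_n)$ with $|w_1|\le K$ and
$|w_{j+1}-f_j(m_{j+1})|\le K$, where
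\[
f_j(m)=w_j+K+1-|m-m_j|.
\]
Let $f(m)$ be the supremum of $0$ and of $f_n(m)$ over all chains. If
$f_n(m)>0$, then
\[
|m-m_n|+\sum_{j<n}|m_{j+1}-m_j|<n(2K+1).
\]
For given $m$ this leaves at most $(Ck)^n$ choices of the $m_j$, and then at
most $(2K+1)^n$ choices of the $w_j$. Cells whose indices $m$ have the same
parity are good or bad independently. So the expected number of such chains
is at most $\sum_{n\ge1}(Ck^2\sqrt\delta)^n\to0$. Thus, for large $\be$, $f$
is almost surely finite, and $f(0)=0$ w.h.p. Clearly $|f(m+1)-f(m)|\le1$.

Every cell $(m,w)$ with $|w-f(m)|\le K$ is good. Indeed, if it were bad, some
chain would end at it. For $f(m)=0$ take the cell alone. Otherwise take a
chain attaining $f(m)$, and cut it at this cell or append the cell. This
gives $f(m)\ge w+K+1$, a contradiction.

Define a set $V$ cell by cell, according to the conditions $|w-f(m)|\le k$
and $|w-f(m+1)|\le k$. If both hold, $V$ contains the whole cell. If only the
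first holds, it contains the cell up to the right end of a left stop. If only
the second holds, it contains the cell from the left end of a right stop
onwards. If neither holds, it misses the cell.

Each column meets $V$ in an interval of at least $2k$ pixels. Each maximal
horizontal interval of $V$ also has at least $2k$ pixels. Its left end, if
any, begins a right stop, and its right end, if any, terminates a left stop.
No horizontal nucleus lies in $V$.

Let $X=\Z^2\sm V$ and let $D\subset V$ be small. Then $e_J\le1$ for all runs
of $D$. A horizontal run has $h(J)\le2\be$ if $e_J=0$, and $h(J)\le0$ if
$e_J=1$. By \eqref{e:runs}, $X$ is stable. It misses the origin when
$f(0)=0$.
\end{proof}

Apply this first to $-h$, with $M=k^3$. By Proposition~\ref{p:seg}(iii), a
given segment of length $k$ is a stop for $-h$ with probability at least
$1/(2k)$. Together with \eqref{e:neg}, this makes $\delta$ exponentially small
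in $k$. So, for every $\ka$, the origin is w.h.p.\ outside $B_\infty$. From
now on we consider only $W_t$.

\begin{proof}[Proof of Theorem~\ref{t:main}(iv)]
If $\ka<4/b$, then $\Delta(D|\emptyset)\ge(4\be/k-b)|D|\ge0$ for all small
$D$, and the empty image is stable. If $\ka<2/a_*$, then $I(0)<I(2/\ka)$.
Take $c$ strictly between these numbers and $M=\lceil e^{ck}\rceil$. Then
\[
\delta\le2\bigl(1-e^{-k(I(0)+o(1))}\bigr)^{\fl{M/k}}+Mp_+
\]
is exponentially small, and Proposition~\ref{p:band} applies.
\end{proof}

\subsection{The distance to a growing region}

In view of \eqref{e:nu}, the following statement gives the lower estimates
in parts (ii) and (iii).

\begin{prop}\label{p:range}
Let $\eta>0$. In case (ii), $\log\nu\ge k^2(\frac12I(4/\ka)-\eta)$ w.h.p. In
case (iii), $\log\log\nu\ge k(I(2/\ka)-\eta)$ w.h.p.
\end{prop}

\begin{proof}
Let $\Lambda=[-N,N]^2$.

\emph{Case (ii).} For a nonempty small $D$ put $P=|\partial D|$. Then
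$\be P/|D|\ge4\be/k>\mu$, and the last condition in (N) gives
\[
|D|\,I\Bigl(\frac{\be P}{|D|}\Bigr)
\ge\frac{P^2}{16|D|}\,k^2I\Bigl(\frac{4\be}k\Bigr)
\ge\max\Bigl(1,\frac P{4k}\Bigr)k^2I\Bigl(\frac{4\be}k\Bigr).
\]
The logarithm of the number of such sets in a window is at most
$P\log(4k^2)=\max(1,P/4k)\,o(k^2)$. So a given window contains a set with
$\Delta(D|\emptyset)<0$ with probability at most $e^{-k^2(I(4/\ka)-o(1))}$.
If $\log N\le k^2(\frac12I(4/\ka)-\eta)$, the empty image is therefore
w.h.p.\ stable in $\Lambda$.

\emph{Case (iii).} Regard the nuclei in $\Lambda$ as rectangles. As long as
two rectangles are at distance at most $k+1$, replace them by the least
rectangle containing both. Let $X$ be the union of the final rectangles.

We check that $X$ is stable in $\Lambda$. A small set $D\subset\Lambda\sm X$
is adjacent to at most one final rectangle $R$ (take $R=\emptyset$ if there
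is none), so all $e_J\le1$. In the rows that miss $R$, split $D$ into its
horizontal runs. The rest of $D$ lies in columns that miss $R$; split it into
its intersections with the vertical runs of $D$. The pieces are segments
belonging to distinct runs with $e_J=0$, and none is a nucleus. Hence
$\Delta(D|X)\ge0$ by \eqref{e:runs}.

Suppose a rectangle with longer side $n$ occurs in the process. The
projections of the nuclei inside it onto that side leave no gap longer than
$k$. So each transverse strip of width $3k$ contains a nucleus, and the
rectangle occurs with probability at most $(6knp_+)^{\fl{n/3k}}$. Put
$\ell=\fl{1/(k^2p_+)}$. For $n\le3\ell$ and large $k$, this bound is at most
$e^{-\fl{n/3k}}$.

If the origin lies in $X$, its rectangle has $n\le k^2$, or $k^2<n\le\ell$,
or $n>\ell$. In the first case a nucleus is within distance $k^2$ of the
origin. In the last, the first rectangle whose side exceeded $\ell$ had sides
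at most $2\ell+k\le3\ell$. The total probability is at most
\[
Ck^4p_++\sum_{n>k^2}2n^3e^{-\fl{n/3k}}+9\ell^2(2N+1)^2e^{-\fl{\ell/3k}}.
\]
This tends to zero for $N=\fl{\exp(\ell/k^2)}$, and then
$\log\log N=k(I(2/\ka)+o(1))$.
\end{proof}

\section{Upper estimates}\label{s:up}

Here we show that a stable image cannot avoid certain pixels. This gives
bounds on time for the following reason. Let $\Lambda$ be a square of side at
least $k$. Among any $|\Lambda|+1$ consecutive passes, one adds no pixel of
$\Lambda$ to $W_t$, and at that moment $W_t$ is stable in $\Lambda$.

\subsection{Filling of a small rectangle}

A region is \emph{$(a,\eps)$-regular} if
$h(D)\ge a|D|-\eps\be|\partial D|$ for all its small subsets $D$.

\begin{prop}\label{p:reg}
Fix $a<\mu$, $\eps>0$ and $A>0$. For large $\be$, a window fails to be
$(a,\eps)$-regular with probability at most $e^{-A\be}$.
\end{prop}

\begin{proof}
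Put $\phi(\theta)=\log\EE e^{\theta(a-h_0)}$. For $\theta>0$, a set with
$|\partial D|=P$ violates the inequality with probability at most
$\exp(|D|\phi(\theta)-\theta\eps\be P)$. Choose $\theta_0>0$ with
$\phi(\theta_0)\le0$. The sets with $P\ge P_0$ contribute at most
$\sum_{P\ge P_0}(4k^2e^{-\theta_0\eps\be})^P=o(e^{-A\be})$, if the constant
$P_0$ is large. The other sets have bounded size and are polynomially many.
For them take a large fixed $\theta$.
\end{proof}

Let $Q$ be a rectangle of width $m_1\le k$ and height $m_2\le k$. Given $X$,
put $c_1=0$ if $X$ contains all pixels adjoining the left side of $Q$, or all
those adjoining its right side. Otherwise put $c_1=2\be/m_1$. Define $c_2$ in
the same way from the top, the bottom and $m_2$.

\begin{prop}\label{p:box}
Let $Q$ be $(a,\eps)$-regular, let $X$ be stable in $Q$, and let
$a-c_1-c_2\ge\gamma>0$.

(i) $|Q\sm X|\le8\eps\be k/\gamma$.

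(ii) Fix $\gamma$ and $\rho>0$, and put $r=\fl{\rho k}$. If
$\eps\le\min(\frac12,\rho^2\gamma\ka/100)$ and $\be$ is large, then $X$
contains every pixel whose $r$-neighbourhood lies in $Q$.
\end{prop}

\begin{proof}
(i) For $D=Q\sm X$, stability and regularity give
\[
a|D|\le\be\bigl((1+\eps)|\partial D|-2e(D,X)\bigr).
\]
Consider a row with $n\ge1$ runs of $D$. Let $f$ of their ends be followed by
a pixel outside $X$. Such a pixel is outside $Q$, so $f\le2$. The horizontal
edges of this row contribute $2f-2(1-\eps)n$ to the bracket. This is at most
$4\eps$ unless $n=1$ and $f=2$, when it is $2+2\eps$. In the exceptional case
the whole row of $Q$ lies in $D$. That happens for at most $|D|/m_1$ rows,
and for none if $c_1=0$. The same holds for columns, so
$a|D|\le(c_1+c_2)|D|+8\eps\be k$.

(ii) We use the usual density argument for sets of almost minimal perimeter.
Suppose such a pixel $v$ is outside $X$. Let $D_j$ be the set of pixels
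outside $X$ within distance $j$ of $v$. At most $|D_{j+1}|-|D_j|$ edges of
$\partial D_j$ do not lead to $X$. For $j<r$, stability and regularity give
\[
2(|D_{j+1}|-|D_j|)\ge(1-\eps)|\partial D_j|\ge2|D_j|^{1/2}.
\]
Hence $|D_{j+1}|^{1/2}\ge|D_j|^{1/2}+\frac13$ and $|D_r|\ge r^2/9$. This
contradicts (i).
\end{proof}

In the applications below, $\eps$ is always a constant small enough for this
proposition.

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Take $4/\ka<a<\mu$, $\rho=1/4$, and a window $E$ centred as nearly as
possible at the origin. It is w.h.p.\ $(a,\eps)$-regular. Apply
Proposition~\ref{p:box}(ii) to $Q=E$ and $X=D_E(\emptyset)$.
\end{proof}

\subsection{Spreading from a seed}

Let $L\ge0.9k$ be an integer. Tile the plane by $L\times L$ \emph{blocks},
and let $\Lambda$ be a square of $11\times11$ blocks. We say that
\emph{sides advance} in $\Lambda$ if the following holds.

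\medskip\noindent
(A)\hfill\parbox{0.92\textwidth}{Let $X$ be stable in $\Lambda$ and contain a
rectangle $R$ whose $2k$-neighbourhood lies in $\Lambda$. Let one side of $R$
have length at least $L$, and the adjacent sides at least $k/2$. Then $X$
contains the rectangle obtained by moving that side outwards by $\fl{k/2}$
and both adjacent sides inwards by $\fl{k/8}$.}

\begin{prop}\label{p:spread}
Let $G$ and $S$ be increasing events determined by $h$ in $\Lambda$, with
$\PP(G)\to1$ and $\PP(S)\ge s$, where $0<s\to0$. Suppose that sides advance
on $G$, and that on $G\cap S$ every image stable in $\Lambda$ contains the
central block. Then w.h.p.
\[
\tau\le L^2s^{-1/2}\log^6(1/s).
\]
\end{prop}

\begin{proof}
Call a block \emph{good}, or a \emph{seed}, if $G$, respectively $S$, holds
in the square $\Lambda$ centred at it. Apply (A) to the top and bottom of a
square, and then to the other two sides of the result. This gives a
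concentric square whose side is longer by $2\fl{k/2}-2\fl{k/8}$. Starting
from a good block, we can repeat this inside $\Lambda$ until the side reaches
$3L$. So once a good block lies in $W_t$, its neighbours do so within
$122L^2$ further passes. A good seed lies in $W_t$ after $122L^2$ passes.

It remains to find a short path of good blocks from a seed to the origin.
Distances are now counted in blocks, and bad blocks are regarded as connected
also through corners. Any $j$ given blocks are all bad with probability at
most $\PP(G^c)^{j/121}$. At most $C^j$ connected sets of $j$ blocks contain or
surround a given block. Put
\[
m=\lceil\log^2(1/s)\rceil,\qquad N=\lceil s^{-1/2}\log^3(1/s)\rceil.
\]
Then w.h.p.\ no bad cluster contains or surrounds the block of the origin,
and all bad clusters within distance $N$ of it have at most $m$ blocks.

Call a seed \emph{free} if no connected set of at most $m$ bad blocks
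contains or surrounds it. Increasing events are positively correlated
(Harris's inequality), so a given block is a free seed with probability at
least $s/2$. These events are independent for blocks spaced $3m$ apart. Since
$(N/m)^2s\to\infty$, there is w.h.p.\ a free seed within distance $N$.

Join it to the block of the origin by a shortest lattice path, and go around
each bad cluster on the way along its exterior boundary. That boundary
consists of at most $8m$ good blocks and is connected through sides
\cite{Ti}. We get a path of $O(Nm)$ good blocks, so $\tau=O(L^2Nm)$.
\end{proof}

\subsection{Growth by whole windows}

\begin{proof}[Proof of the upper estimate in Theorem~\ref{t:main}(ii)]
Choose $0<\rho\le1/20$ and numbers $a,a',a''$ with
\[
\frac2{(1-2\rho)\ka}<a<\mu<\frac4\ka<a'<a''<b.
\]
Put $r=\fl{\rho k}$ and $L=k-2r$. Let $G$ be the event that $\Lambda$ is
$(a,\eps)$-regular. Let $S$ be the event that the window $E$ concentric with
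the central block is $(a',\eps)$-regular. By Proposition~\ref{p:reg},
$\PP(G)\to1$. On $S$, Proposition~\ref{p:box}(ii) puts the central block in
every image stable in $\Lambda$.

To verify (A) on $G$, say for the top of $R$, take $Q$ of width $L$ and
height $k$ whose lowest $r$ rows lie in the highest $r$ rows of $R$. Then
$c_2=0$ and $c_1\le2\be/L$. So $X$ contains $Q$ except for a margin of width
$r$. Sliding $Q$ along the side gives (A).

To estimate $\PP(S)$, tilt the law of $h_0$ exponentially so that its mean is
$a''$. The proof of Proposition~\ref{p:reg} uses only exponential moments.
Hence, under the tilted law, w.h.p.\ $S$ holds and
$h(E)\le(a''+o(1))k^2$. On this event the density of the original law with
respect to the tilted one is at least $e^{-k^2(I(a'')+o(1))}$. So
Proposition~\ref{p:spread} applies with $s=e^{-k^2(I(a'')+o(1))}$ and gives
$\log\tau\le\frac12k^2(I(a'')+o(1))$. Finally, $a''$ can be taken arbitrarily
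close to $4/\ka$.
\end{proof}

\subsection{Growth row by row}

Now let $\ka_*<\ka<2/\mu$, so that $I(2/\ka)<I(0)$. Nuclei are then more
frequent than traps, and somewhere on a long side they build a tower of $2k$
rows. These rows spread sideways. Traps can stop only a bounded number of
them, so the end of the stack has a steep part. By Proposition~\ref{p:box},
a steep part cannot stop until it is close to the end of the side.

We turn to the details. Fix $c$ with $I(2/\ka)<c<I(0)$, and put
$M=\lceil e^{ck}\rceil$ and $L=3k^2M$. A $3M\times2k$ rectangle is
\emph{clean} if it contains no horizontal trap and each of its rows has a
nucleus in its middle third.

A \emph{staircase} consists of pixels $(\xi_w,w_0+w)\in\Lambda$,
$0\le w\le2k$, with $\xi_0\ge\dots\ge\xi_{2k}$, and a marking of each
$w\ge1$ as trapped or ordinary. If $w$ is \emph{trapped}, a horizontal trap
in $\Lambda$ must have its left end at $(\xi_w+1,w_0+w)$. If $w$ is
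\emph{ordinary}, the sum of $h$ over $(\xi_w,\xi_{w-1}]\times\{w_0+w\}$ must
be nonpositive, and we call $\xi_{w-1}-\xi_w$ its length.

Let $G$ be the increasing event that the following conditions hold, together
with their rotations and reflections.
\begin{itemize}
\item[(G1)] Every $L\times2k$ rectangle in $\Lambda$ contains a clean one.
\item[(G2)] Every staircase has at most $K$ trapped rows, and its ordinary
rows have total length at most $Kk$.
\item[(G3)] $\Lambda$ is $(\mu/2,\eps)$-regular.
\end{itemize}
Here $K$ is a fixed integer, and $\eps$ is given by
Proposition~\ref{p:box}(ii) for $\gamma=\mu/2$ and $\rho=1/(5K+100)$.

\begin{prop}\label{p:G}
If $K$ is large enough, then $\PP(G)\to1$.
\end{prop}

\begin{proof}
Note that $|\Lambda|=e^{O(k)}$. So (G3) holds w.h.p.\ by
Proposition~\ref{p:reg}. A rectangle fails to be clean with probability at
most
\[
6kMp_-+2k\bigl(1-e^{-k(I(2/\ka)+o(1))}\bigr)^{\fl{M/k}}\to0.
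\]
An $L\times2k$ rectangle contains $k^2$ disjoint candidates. Hence (G1) fails
with probability at most $2|\Lambda|2^{-k^2}\to0$.

For (G2), put $c'=(I(0)-c)/2$. Give a trapped row the weight $e^{c'k}$, an
ordinary row of length $n$ the weight $e^{nI(0)/2}$, and a staircase the
product of these weights. Different rows are independent, and
$11Lp_-e^{c'k}\le1$ for large $\be$. So the expected total weight of all
staircases is at most
\[
8|\Lambda|\Bigl(1+\sum_{n\ge0}e^{-nI(0)/2}\Bigr)^{2k}\le e^{Ck}.
\]
By Markov's inequality, w.h.p.\ every staircase has weight at most
$e^{(C+1)k}$. This gives (G2) with a constant $K$.
\end{proof}

\begin{prop}\label{p:adv}
For large $\be$, sides advance on $G$.
\end{prop}

\begin{proof}
Let the side be the top of $R$, lying in row $0$. Suppose a horizontal
segment $J\subset\Lambda\sm X$ has all its lower neighbours in $X$. Then
stability and \eqref{e:runs} give
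\begin{equation}\label{e:row}
h(J)\le2\be(1-e_J).
\end{equation}
Thus $J$ is not a nucleus. If $e_J\ge1$, then $h(J)\le0$. If in addition
$|J|=k$ or $e_J=2$, then $J$ is a trap.

\emph{The tower.} By (G1), a clean rectangle stands on $R$ in rows
$1,\dots,2k$. Let $T_w$ be its set of columns with $wk$ columns removed at
each end. These sets contain the middle third. We show by induction that
$T_w\times\{w\}\subset X$, which is true for $w=0$. By \eqref{e:row}, $X$
meets the nucleus in row $w$. Move from a common pixel to the right or left.
If a first pixel outside $X$ occurred over $T_w$, then \eqref{e:row} would
give a trap beginning there and lying over $T_{w-1}$. This is impossible. In
particular, the middle third of the clean rectangle lies in $X$.

\emph{The staircase.} Let $x_0$ be the first column of the middle third. For
$w\le0$ let $\xi_w$ be the last column of $R$. For $1\le w\le2k$ let $\xi_w$
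be the largest $\xi\le\xi_{w-1}$ with $[x_0,\xi]\times\{w\}\subset X$. Then
$\xi_w\ge x_0+M-1$.

If $\xi_w=\xi_{w-1}$, mark $w$ as ordinary. Otherwise
$(\xi_w+1,w)\notin X$. Take the longest segment outside $X$ that goes to the
right from this pixel and does not pass column $\xi_{w-1}$. By \eqref{e:row},
either it reaches that column and has nonpositive sum, or it is a trap. Mark
$w$ accordingly. We obtain a staircase.

Put $r=\fl{\rho k}$ and $n=\fl{k/4}$, and call $w\le2k-r$ \emph{steep} if
$\xi_w-\xi_{w+r}\le n$. Rows $k+1,\dots,2k$ contain $5K+100$ disjoint groups
of $r$ consecutive rows. By (G2), at most $K$ groups have a trapped row, and
at most $4K$ have ordinary length above $k/4$. So some $w_1\ge k$ is steep.

\emph{The descent.} We claim that
\begin{equation}\label{e:steep}
\xi_{w-n}\le\xi_w+r\quad\text{if $w\ge1$ is steep and }\xi_w<\xi_{w-1}.
\end{equation}
Suppose not, and consider
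\[
Q=[\xi_w-n+1,\ \xi_w+r+1]\times[w-n+1,\ w+r].
\]
The pixels adjoining $Q$ on the left lie in $X$, because $w$ is steep. Those
adjoining it from below lie in $X$, because $\xi_{w-n}>\xi_w+r$. (The rows
with nonpositive index used here belong to $R$.) So $c_1=c_2=0$. The
$r$-neighbourhood of $(\xi_w+1,w)$ lies in $Q$, and
Proposition~\ref{p:box}(ii) puts this pixel in $X$, a contradiction.

Now descend from $w_1$. If $\xi_w=\xi_{w-1}$, go to $w-1$, which is again
steep. Otherwise go to $w-n$, which is steep by \eqref{e:steep} since
$r\le n$. A nonpositive index is reached after at most nine moves of the
second kind. Therefore
\[
\xi_k\ge\xi_{w_1}\ge\xi_0-9r\ge\xi_0-\fl{k/8}.
\]
The same argument applies to the left of the tower, and (A) follows.
\end{proof}

\begin{proof}[Proof of the upper estimate in Theorem~\ref{t:main}(iii)]
Fix $a'$ with $4/\ka<a'<b$. Consider the $3L\times k$ bar formed by the
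lowest $k$ rows of the central block and of its left and right neighbours.
Let $S$ be the event that $h_i\ge a'$ throughout the bar. Then
$s=\PP(S)=e^{-\Theta(kL)}$.

On $S$, every window in the bar is $(a',0)$-regular. By
Proposition~\ref{p:box}(i), the bar lies in every image stable in $\Lambda$.
On $G\cap S$ we can raise its top to height at least $L$ by (A), losing at
most $L/3$ at each end. So such an image contains the central block.
Proposition~\ref{p:spread} now gives $\log\tau=O(kL)$, that is,
$\log\log\tau\le ck+O(\log k)$. Here $c$ can be arbitrarily close to
$I(2/\ka)$.
\end{proof}

By \eqref{e:nu}, both upper estimates hold for $\nu$ as well.
Theorem~\ref{t:main} is proved.

\section{Applications}\label{s:appl}

For Gaussian noise $a_*=2\mu$ and $b=\infty$, so $\ka_*=1/\mu$, and
Theorem~\ref{t:main} gives the formulas of the Introduction. In the noiseless
case $h\equiv\mu$, the empty image is stable for all $k\le4\be/\mu$, and no
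pixel is ever identified with such windows. Gaussian noise of any fixed
variance, however small, thus divides the critical size by four.

For Bernoulli noise either term of $\ka_*$ can be the larger. The experiment
in \cite{Z} uses $p=0.3$. There $I(\lambda/2)\approx0.006$ is less than
$I(0)\approx0.087$, so $\ka_*=4/\lambda$, and the three thresholds for
$k\lambda/\be$ are $4$, $5$ and $10$. For $p=0.4$ the term $2/a_*$ is the
larger, and they are approximately $5.07$, $10$ and $20$.

The lower estimates do not require a constant image.

\begin{cor}
For Gaussian or Bernoulli noise, part (iv) of Theorem~\ref{t:main} and the
lower estimates in parts (ii) and (iii) hold uniformly over all true binary
images.
\end{cor}

\begin{proof}
Where the true value is $0$, the capacity has the law of $-h_0$, which is
stochastically smaller than $h_0$. So both the field and its negative are
stochastically dominated by the field of the constant image. Apply
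Proposition~\ref{p:alg}(ii), whose proof also covers windows restricted to a
square, to $W_t$ and to $B_t$.
\end{proof}

The theorem also describes the block version of Besag's iterated conditional
modes \cite{Be}, which improves one window at a time and whose fixed points
are the window-optimal images. Proposition~\ref{p:alg}(iii) and the ergodic
theorem give the following.

\begin{cor}
Assume {\rm(N)} and let the true image be identically $1$. If $\ka>\ka_*$,
then almost surely every window-optimal image is wrong on a set of upper
density $o(1)$. If $\ka<\ka_*$, then almost surely some window-optimal image
is wrong on a set of density $1-o(1)$.
\end{cor}

These results concern the interior of a planar image and the limit of large
$\be$. They do not cover a free border, which makes growth cheaper, or the
case $\ka=\ka_*$. Inside a large uniform region they support enlarging the
windows from level to level, as in the pyramidal scheme of \cite{Z}: if the
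side is a fixed fraction below $4\be/\mu$, polynomially many passes identify
almost nothing.

\begin{thebibliography}{99}

\bibitem{AHP} M. Aizenman, M. Harel, R. Peled, Exponential decay of
correlations in the 2D random field Ising model, \emph{J. Stat. Phys.} 180
(2020), 304--331.

\bibitem{AL} M. Aizenman, J. L. Lebowitz, Metastability effects in bootstrap
percolation, \emph{J. Phys. A} 21 (1988), 3801--3813.

\bibitem{Be} J. Besag, On the statistical analysis of dirty pictures,
\emph{J. Roy. Statist. Soc. B} 48 (1986), 259--302.

\bibitem{DS} P. Dehghanpour, R. H. Schonmann, A nucleation-and-growth model,
\emph{Probab. Theory Related Fields} 107 (1997), 123--135.

\bibitem{DZ} A. Dembo, O. Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd ed., Springer, 1998.

\bibitem{DX} J. Ding, J. Xia, Exponential decay of correlations in the
two-dimensional random field Ising model, \emph{Invent. Math.} 224 (2021),
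999--1045.

\bibitem{Lip} N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd,
M. Scheutzow, Lipschitz percolation, \emph{Electron. Commun. Probab.} 15
(2010), 14--21.

\bibitem{DD} B. Drossel, K. Dahmen, Depinning of a domain wall in the 2d
random-field Ising model, \emph{Eur. Phys. J. B} 3 (1998), 485--496.

\bibitem{GM} J. Gravner, E. McDonald, Bootstrap percolation in a polluted
environment, \emph{J. Stat. Phys.} 87 (1997), 915--927.

\bibitem{GPS} D. M. Greig, B. T. Porteous, A. H. Seheult, Exact maximum a
posteriori estimation for binary images, \emph{J. Roy. Statist. Soc. B} 51
(1989), 271--279.

\bibitem{SDS} S. Sabhapandit, D. Dhar, P. Shukla, Hysteresis in the
random-field Ising model and bootstrap percolation, \emph{Phys. Rev. Lett.}
88 (2002), 197202.

\bibitem{Se} J. P. Sethna, K. Dahmen, S. Kartha, J. A. Krumhansl,
B. W. Roberts, J. D. Shore, Hysteresis and hierarchies: dynamics of
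disorder-driven first-order phase transformations, \emph{Phys. Rev. Lett.} 70
(1993), 3347--3350.

\bibitem{SH} A. Shekhovtsov, V. Hlav\'a\v c, A distributed mincut/maxflow
algorithm combining path augmentation and push-relabel, \emph{Int. J. Comput.
Vis.} 104 (2013), 315--342.

\bibitem{Ti} \'A. Tim\'ar, Boundary-connectivity via graph theory,
\emph{Proc. Amer. Math. Soc.} 141 (2013), 475--480.

\bibitem{To} D. M. Topkis, Equilibrium points in nonzero-sum $n$-person
submodular games, \emph{SIAM J. Control Optim.} 17 (1979), 773--787.

\bibitem{VRT} E. Vives, M. L. Rosinberg, G. Tarjus, Hysteresis and avalanches
in the $T=0$ random-field Ising model with two-spin-flip dynamics,
\emph{Phys. Rev. B} 71 (2005), 134424.

\bibitem{Z} B. A. Zalesky, Network flow optimization for restoration of
images, arXiv:math/0106180 (2001).

\end{thebibliography}

\end{document}
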